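# Minimax Exponents for MeCeFO's Weight-Based Low-Rank Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

After a node failure, MeCeFO projects the gradient of a feedforward weight matrix onto the leading right singular vectors of that matrix. Its $\mathcal O(1/\sqrt{nT})$ guarantee assumes a relative bound on the gradient error. We determine what any algorithm can achieve without this assumption, for smooth objectives of one matrix, bounded-variance noise, and projectors computed at or sufficiently near the query point. With $H$ full and $N$ projected stochastic gradients, the effective sample size is only $S=H+\sqrt N$. For nonconvex objectives, the optimal expected squared gradient norm is $S^{-1/2}$, up to an arbitrarily small power of $S$ and factors polynomial in the matrix size and initial norm. The lower bound requires polylogarithmically many discarded singular values. For strongly convex objectives and any fixed matrix shape, the optimal rate is $\Theta(1/S)$. Projecting every gradient therefore halves both classical exponents. Finally, one extra gradient entry raises the strongly convex effective sample size to $H+N^{2/3}$, locally around a generic tall or square matrix and for projection rank at least two. No proper projection that is a Lipschitz function of the current weights does better.

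## 1 Introduction

Hardware failures are routine in large language model training, and exact recovery from them is expensive. MeCeFO [1] accepts inexact gradients instead. A neighbor takes over the work of a failed node and saves computation by approximating the backward pass. In particular, it replaces the gradient $G$ of a feedforward matrix $W$ by $GP(W)$, where $P(W)$ projects onto the top $r$ right singular vectors of $W$.

For $n$ data-parallel ranks and $T$ iterations, Hu et al. [1] prove the fault-free rate $\mathcal O(1/\sqrt{nT})$. Their proof uses the approximation only through their Assumption 3, which bounds the squared gradient error by $1-\delta$ times the squared gradient norm. They support this assumption by measurements and list it as a limitation. Since $P(W)$ changes with $W$, a suitable optimizer might recover the missing directions and make the assumption unnecessary. We therefore ask:

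> *Under the standard smoothness and noise assumptions alone, how much are gradients projected by the SVD of the weights worth to the best possible algorithm?*

We show that, at the level of exponents, $N$ such gradients are worth $\sqrt N$ full ones. Throughout, the projector is computed at or near the query point, and projection is the only approximation. Our results are as follows.

- **Nonconvex objectives.** If all gradients are projected, the rate $(nT)^{-1/4}$ is attainable with a prefactor polynomial in the matrix size. No larger exponent is attainable for all shapes with such a prefactor. Hence no change of optimizer preserves the rate of [1] once Assumption 3 is dropped.
- **Strongly convex objectives.** In the same setting, the optimal rate is $\Theta(1/\sqrt{nT})$ for every fixed shape, compared with $1/(nT)$ for full gradients. Both results extend to any mixture of full and projected gradients.
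- **Other projections.** For strongly convex objectives, no proper projection that is Lipschitz in the current weights beats $N^{-2/3}$. MeCeFO's projection plus one gradient entry attains this rate near a generic tall or square matrix when $r\ge2$.

**Table 1.** Optimal exponent $\beta$ in the rate $N^{-\beta}$ for the expected squared gradient norm, under the conditions of the cited theorems.

| Information in each of $N$ queries | Nonconvex | Strongly convex |
|---|---|---|
| Full stochastic gradient (classical) | $1/2$ | $1$ |
| MeCeFO's projection | $1/4$ (Theorem 1) | $1/2$ (Theorem 2) |
| MeCeFO's projection and one entry | not studied | $2/3$ (Theorem 3) |

## 2 Preliminaries and related works

**Notation.** The variable is $W\in\mathbb R^{m\times d}$. We write $p=md$ and $k=\min\{m,d\}$, and fix a rank $1\le r<k$. An SVD is written $W=\sum_i s_iu_iv_i^\top$ with $s_1\ge s_2\ge\cdots$. Then $P(W)=\sum_{i\le r}v_iv_i^\top$, with ties broken by any fixed measurable rule. Norms of points and gradients are Euclidean or Frobenius. Norms of other derivatives and of projectors are operator norms.

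**Biased gradients.** Ajalloeian and Stich [2] analyze SGD under relative and additive bounds on the bias. Shyam and Bullins [3] give lower bounds for additively bounded bias. These works specify the size of the error. We specify the mechanism that produces it.

**Low-rank training.** GaLore [4] takes its projector from the SVD of a stochastic gradient. The closest work to ours is by He et al. [5]. They show that GaLore can fail to converge, and that random projectors achieve $\mathcal O(1/\sqrt T)$. Low rank alone thus does not change the exponent. Their counterexample concerns GaLore's update rule, whereas our lower bounds hold for all randomized algorithms. PiCa [6] projects onto a fixed singular subspace of the pretrained weights and bounds the approximation error. We know of no earlier minimax analysis of projectors that follow the weights.

**Nonconvex lower bounds.** With $H$ full gradients, SGD achieves expected squared gradient norm $\mathcal O(H^{-1/2})$ [7], which is optimal in high dimension [9]. We borrow chains, hidden random directions and soft projections from [8, 9]. Recent work proves exact-oracle lower bounds in low and even fixed dimension, including by recursive constructions [10, 11]. We claim no novelty for nesting chains to save dimension. We give our own construction because we must control the function values of individual links.

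**Other tools.** The rate $N^{-1/2}$ is classical for strongly convex optimization from noisy function values [12, 13]. Our proofs explain why MeCeFO's gradients behave like such values. The change-of-measure argument is standard for bandits [16]. Lie brackets are used to generate descent directions in extremum seeking [14]; we use them through the ball–box theorem [15].

## 3 Method

### 3.1 Overview

We minimize $f(W)=\mathbb E[F(W;\xi)]$, with all ranks sampling the same distribution. An algorithm makes two kinds of queries, each with a fresh sample $\xi$.

- A **healthy query** at $W$ returns $\nabla F(W;\xi)$.
- A **degraded query** at $W$ returns $\nabla F(W;\xi)P(W')$. The algorithm chooses $W'$ subject to $\|W'-W\|\le\vartheta$.

The *drift* $\vartheta$ models the reuse of an old projector, and $\vartheta=0$ means that it is always fresh. The algorithm may be randomized and adaptive and may query anywhere. It makes at most $H$ healthy and $N$ degraded queries, in any order, and outputs $\widehat W$. A run with $n$ ranks and $T$ iterations has $H+N=nT$.

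The next three subsections give the intuition. Full proofs are in the appendices.

### 3.2 Key technique I: hiding in trailing singular values

Let $z(W)$ collect some trailing singular values. Where they are simple and positive, their gradients $u_iv_i^\top$ are annihilated by $P(W)$. Any function $h(z(W))$ is then invisible to a degraded query without drift.

To keep the objective smooth, we multiply $h\circ z$ by a cutoff $\chi$ supported where the singular values are separated. This gives

$$\nabla\big[\chi\cdot(h\circ z)\big](W)\,P(W)=h(z(W))\,\nabla\chi(W)P(W).\tag{1}$$

A degraded query sees only the *value* of $h$. If the spectral gaps have size $\Gamma$, this value is also attenuated by a factor $1/\Gamma$.

### 3.3 Key technique II: a maze of small hints

We take $h$ to be a low-dimensional maze whose stationary points can be found only by reading about $K$ hints. Each hint has height about $1/K$ and slope about $K^{-1/2}$. An initial slope of the same size leads to a region with $\Gamma\approx\sqrt K$, at bounded cost in objective value.

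A healthy query then receives a signal of size $K^{-1/2}$ from a hint. By (1), a degraded query receives only $K^{-3/2}$. Reading the hints through the noise takes about $K^2$ healthy queries or $K^4$ degraded ones.

### 3.4 Key technique III: integrating along tied singular values

Conversely, degraded queries always reveal function values. Cap the singular values of $W$ at level $t$, obtaining $W(t)=\sum_j\min\{s_j,t\}u_jv_j^\top$. The chain rule gives

$$f(W)-f(0)=\sum_{j=1}^k\int_0^{s_j}u_j^\top\nabla f(W(t))\,v_j\,dt.\tag{2}$$

For $t<s_j$, the $j$-th singular value of $W(t)$ is tied for the largest. A small perturbation makes it strictly the largest, so even a rank-one projector keeps the integrand.

## 4 Convergence analysis

Fix $L,\Delta,\sigma>0$ and an initial point $W_0$.

**Assumption 1** (Smoothness and initial gap). The gradient $\nabla f$ is $L$-Lipschitz, and $f(W_0)-\inf f\le\Delta$.

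**Assumption 2** (Stochastic gradient). For all $W$, we have $\mathbb E\nabla F(W;\xi)=\nabla f(W)$ and $\mathbb E\|\nabla F(W;\xi)-\nabla f(W)\|^2\le\sigma^2$.

These are the first two assumptions of [1]. For $H+N\ge1$, define

$$\mathcal R=\inf_{\text{algorithms}}\ \sup_F\ \mathbb E\|\nabla f(\widehat W)\|^2,\qquad S=H+\sqrt N,$$

where the supremum is over instances satisfying Assumptions 1–2. For $0<\mu<L$, let $\mathcal R_\mu$ be the same risk restricted to $\mu$-strongly convex $f$.

**Theorem 1** (Nonconvex objectives).

(i) *There is $C=C(L,\Delta,\sigma)$ such that, for every shape, rank, $W_0$ and $\vartheta\ge0$,*

$$\mathcal R\le C\,p^2\,(1+\|W_0\|)^{1/2}\,S^{-1/2}.$$

(ii) *For every $\alpha\in(0,1)$ there is $A=A(\alpha,L,\Delta,\sigma)$ with the following property. If $S\ge A$, $k-r\ge(\log S)^A$ and $\vartheta\le S^{-1/4}$, then for every $W_0$,*

$$\mathcal R\ge p^{-2}\,S^{-1/2-\alpha}.$$

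(See Appendix A.)

**Theorem 2** (Strongly convex objectives). *If $\vartheta\le S^{-1/2}$, then $\mathcal R_\mu=\Theta(1/S)$, with constants depending only on $L,\mu,\Delta,\sigma,m,d,W_0$.* (See Appendix B.)

**Corollary 1.** *Let $W_0=0$, $\vartheta=0$ and $H+N=nT$. Suppose $H=\lfloor(nT)^\eta\rfloor$ for some $\eta\in[0,1]$, or $H=\eta=0$. The largest $\beta$ for which $\mathcal R\le\mathrm{poly}(p)\,(nT)^{-\beta}$ holds for all shapes and ranks is*

$$\beta=\max\{\eta/2,\ 1/4\}.$$

*For each fixed shape, $\mathcal R_\mu=\Theta\big((nT)^{-\max\{\eta,1/2\}}\big)$.*

*Proof.* Here $S=\Theta(H+\sqrt{nT})$. Apply Theorems 1 and 2, taking $m=d=2r=2\lceil(\log S)^A\rceil$ in Theorem 1(ii). ∎

**Remark.** The lower bounds use only additive Gaussian noise. Some limit on the drift is necessary, since otherwise the algorithm could select any projector. If the projector is refreshed every $\tau$ steps, $n$ and $\tau$ are fixed, and updates have norm $\mathcal O(T^{-1/2})$, then the drift condition of Theorem 1(ii) holds for large $T$.

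The last theorem changes the degraded query and allows no drift. Its constants may depend on everything except $H$ and $N$.

**Theorem 3** (Other weight-based projections).

(i) *Let a degraded query return $\Pi_W\nabla F(W;\xi)$, where $\Pi_W$ is an orthogonal projection of the space $\mathbb R^{m\times d}$. If $W\mapsto\Pi_W$ is Lipschitz near $W_0$ and $\Pi_{W_0}$ is not the identity, then*

$$\mathcal R_\mu=\Omega\big(1/(H+N^{2/3})\big).$$

(ii) *Let $m\ge d>r\ge2$, and let a degraded query return both $\nabla F(W;\xi)P(W)$ and the $(1,1)$ entry of $\nabla F(W;\xi)$. For almost every $W_0$ and all sufficiently small $\Delta>0$,*

$$\mathcal R_\mu=\Theta\big(1/(H+N^{2/3})\big).$$

(See Appendix C.)

## 5 Conclusions and limitations

Without a gradient-error assumption, MeCeFO's projection gives the effective sample size $H+\sqrt N$. In the worst case, projected gradients improve the exponent only once their number exceeds the square of the number of healthy gradients. This is consistent with [1], and shows that its Assumption 3 determines the exponent when healthy gradients are scarce.

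Our results concern general smooth objectives and do not predict behavior on transformer losses. They isolate the projection and do not model skipped attention modules. The nonconvex bounds differ by $S^\alpha$ and by polynomial factors in the matrix size and initial norm. Theorem 3(ii) is local. The upper-bound algorithms establish tightness and are not intended for practical training.

## Appendix A. Proof of Theorem 1

The constants $c,C>0$ may change between lines. They depend at most on $L,\Delta,\sigma$, and are absolute in Sections A.2 and A.3.

### A.1 The upper bound

**Lemma 1** (Gradient estimation). *Let $M\ge1$ be an integer and $\omega=1+\|W\|^2$. At most $2p^2M$ degraded queries without drift yield $\widehat G$ with*

$$\mathbb E\|\widehat G-\nabla f(W)\|^2\le Cp^2\big(\sqrt{\omega/M}+\omega/M\big).$$

*Proof of Lemma 1.* We first estimate $f(W)-f(0)$. For each $j$ with $s_j>0$ and each $0\le l<M$, query

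$$X_{jl}=W(ls_j/M)+(s_j/M)\,u_jv_j^\top.$$

In $X_{jl}$ the coefficient of $u_jv_j^\top$ is strictly the largest, so $P(X_{jl})v_j=v_j$. The answers therefore determine

$$\sum_{j,l}\frac{s_j}{M}\,u_j^\top\nabla F(X_{jl};\xi_{jl})\,v_j .$$

This sum has variance at most $\sigma^2\|W\|^2/M$. For $t\in[ls_j/M,(l+1)s_j/M]$ we have $\|W(t)-X_{jl}\|\le\sqrt k\,s_j/M$. By (2), the bias is at most $L\sqrt k\,\|W\|^2/M$.

Now put $\epsilon^2=\sqrt{\omega/M}+\omega/M\le2\omega$. Apply this estimator at $W$ and at its $p$ coordinate shifts by $\epsilon$. These points have squared norm at most $6\omega$, so each estimate has mean squared error at most $Ck\epsilon^4$. By smoothness, each forward difference estimates its partial derivative with mean squared error at most $Ck\epsilon^2$. Sum over the $p$ coordinates. ∎

*Proof of Theorem 1(i).* If $H\ge\sqrt N$, SGD on the healthy queries gives $C/\sqrt H$ [7].

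Otherwise, run $I$ steps $W^{(t+1)}=W^{(t)}-\widehat G^{(t)}/L$ from $W_0$, using Lemma 1. Output a uniformly random $W^{(t)}$ with $0\le t<I$. Let $\omega_t=1+\|W^{(t)}\|^2$. Let $\mathcal E$ be the sum of the $I$ mean squared errors, which is finite by induction.

Smoothness gives

$$2L\big(f(W^{(t+1)})-f(W^{(t)})\big)\le-\|\nabla f(W^{(t)})\|^2+\|\widehat G^{(t)}-\nabla f(W^{(t)})\|^2.$$

Summing, we obtain

$$\sum_t\mathbb E\|\nabla f(W^{(t)})\|^2\le2L\Delta+\mathcal E,\qquad \sum_t\mathbb E\|\widehat G^{(t)}\|^2\le4L\Delta+4\mathcal E.$$

By Cauchy–Schwarz, $\mathbb E\omega_t\le CI\omega_0(1+\mathcal E)$. Since $p^2\sqrt{\omega/M}\le1/I+p^4I\omega/M$, Lemma 1 yields

$$\mathcal E\le C+Cp^4I^3\omega_0(1+\mathcal E)/M.$$

Taking $M=\lceil2Cp^4I^3\omega_0\rceil$ gives $\mathcal E\le2C+1$. Thus $\mathcal O(p^6I^4\omega_0)$ queries give risk $\mathcal O(1/I)$. Choose the largest affordable $I$. If even $I=1$ is unaffordable, output $W_0$ and use $\|\nabla f(W_0)\|^2\le2L\Delta$. In both cases the risk is $\mathcal O\big((p^6\omega_0/N)^{1/4}\big)$. ∎

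### A.2 Lifting a function to the trailing singular values

Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$.

**Lemma 2** (Lifting). *Let $1\le J\le k-r$ and $\Gamma>0$. There is $W^\circ$ with $\|W^\circ-W_0\|\le16p\Gamma$ such that the following hold.*

(a) *On the ball $\|W-W^\circ\|\le2\Gamma$, the map $z(W)=\big(s_{r+i}(W)-s_{r+i}(W^\circ)\big)_{i=1}^J$ is smooth. Its derivative $\mathrm Dz$ has orthonormal rows, and $\|\mathrm D^2z\|\le1/(4\Gamma)$.*

(b) *For $h:\mathbb R^J\to\mathbb R$ with Lipschitz gradient, let*

$$h^\uparrow(W)=\chi_0(\|W-W^\circ\|/\Gamma)\,h(z(W)),$$

*extended by zero. On its support, with $h$ and $\nabla h$ evaluated at $z(W)$, every degraded query satisfies*

$$\|\nabla h^\uparrow(W)\|\le\|\nabla h\|+\frac{C|h|}{\Gamma},\qquad\|\nabla h^\uparrow(W)P(W')\|\le\frac{C|h|+\vartheta\|\nabla h\|}{\Gamma}.\tag{3}$$

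*Moreover, with suprema over $\|z\|\le\Gamma$,*

$$\mathrm{Lip}(\nabla h^\uparrow)\le\mathrm{Lip}(\nabla h)+C\sup\|\nabla h\|/\Gamma+C\sup|h|/\Gamma^2.$$

*Proof of Lemma 2.* Put $b=16\sqrt J\,\Gamma$. Obtain $W^\circ$ by adding $b\,(r+J+1-\max\{i,r\})_+$ to the $i$-th singular value of $W_0$. Then $\|W^\circ-W_0\|\le\sqrt k(J+1)b\le16p\Gamma$.

Consider the symmetric matrix with zero diagonal blocks and off-diagonal blocks $W,W^\top$. By Weyl's inequality, throughout the ball each of $s_{r+1},\dots,s_{r+J}$ is a simple eigenvalue, at distance at least $b/2$ from the others. The perturbation formulas for a simple eigenvalue give

$$\nabla s_i=u_iv_i^\top,\qquad\|\nabla^2s_i\|\le4/b.$$

This proves (a), and also $\|z(W)\|\le\|W-W^\circ\|$.

Write $\chi$ for the cutoff factor. Then

$$\nabla h^\uparrow=h\nabla\chi+\chi\sum_i(\partial_ih)\,u_{r+i}v_{r+i}^\top,\qquad\|\nabla\chi\|\le C/\Gamma,\qquad\|\nabla^2\chi\|\le C/\Gamma^2.$$

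The first bound in (3) and the Lipschitz bound follow. If $\vartheta>\Gamma$, the second bound in (3) follows from the first. Otherwise $W'$ lies in the ball of (a). The displayed sum is annihilated by $P(W)$, and Wedin's theorem [17] gives

$$\|P(W')-P(W)\|\le\frac{2\|W'-W\|}{s_r(W)-s_{r+1}(W')}\le\frac{\vartheta}{\Gamma}.$$

This proves the second bound. ∎

All our lower bounds use $F(W;\xi)=f(W)+\langle\xi,W\rangle$, where $\xi$ has independent $\mathcal N(0,\sigma^2/p)$ entries. Query $t$, made at $X_t$, returns an orthogonal projection $\Pi_t$ of $\nabla f(X_t)+\xi_t$. Let $\mathbb P_f$ be the law of the whole run. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_f\,\|\,\mathbb P_{f'})=\frac{p}{2\sigma^2}\,\mathbb E_f\sum_t\big\|\Pi_t\nabla(f-f')(X_t)\big\|^2.\tag{4}$$

### A.3 The maze

Fix smooth scalar functions with the following properties.

- $\theta$ takes values in $[0,\pi/2]$, equals $0$ for $|a|\le2$, and equals $\pi/2$ for $|a|\ge3$. Put $\gamma=\sin^2\theta$.
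- $\varphi$ is nondecreasing, with $\varphi'\ge1$ on $[-2,2]$ and $\varphi'=0$ for $|a|\ge4$.
- $\Phi$ is nondecreasing and zero on $[-1,1]$, with $\Phi'\ge1$ for $2\le|a|\le3$ and $\Phi'=0$ for $|a|\ge4$.
- $\zeta$ takes values in $[0,1]$, vanishes on $(-\infty,\frac12]$, and has $\zeta(1)=1$.

Put $C_0=1+\|\varphi\|_\infty$ and $C_1=1+2C_0\|\gamma'\|_\infty$. Let $B,D,q,\kappa$ be positive integers with $B$ even, and set

$$\lambda=\kappa^3,\qquad R=16\sqrt B,\qquad\nu_j=(\lambda^2\sqrt B)^{-j}.$$

On $\mathbb R^D$, define the soft projection $\rho(y)=R\rho_0(\|y\|/R)\,y/\|y\|$, with $\rho(0)=0$. Here $\rho_0\le2$ is a fixed smooth nondecreasing function, equal to the identity on $[0,1]$ and constant on $[2,\infty)$. Thus $\|\rho\|\le2R$, $\|\mathrm D\rho\|\le C$ and $\|\mathrm D^2\rho\|\le C/R$.

A *maze of level $j$* is a pair of functions on $\mathbb R^{jD}$: an objective $g$ and an exit indicator $e$. A maze of level $0$, or *leaf*, is the constant pair $(g,e)=(0,1)$.

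A maze of level $j\ge1$ has $B$ children $(g_i,e_i)$ of level $j-1$. It also has its own matrix $U\in\{\pm D^{-1/2}\}^{D\times B}$, whose columns we call *keys*. For $x\in\mathbb R^{(j-1)D}$ and $a\in\mathbb R^B$, let

$$w_i(a)=(1-\gamma(a_i))\prod_{l<i}\gamma(a_l),\qquad t_i(x,a)=g_i(x)-e_i(x)^\kappa\varphi(a_i),$$

$$\mathcal G(x,a)=\sum_{i=1}^Bw_i(a)\,t_i(x,a)-C_1\sum_{i=1}^B\Phi(a_i).$$

Substituting the *features* $a=U^\top\rho(y)$, define

$$G(x,y)=\mathcal G(x,a),\qquad E(y)=\zeta\Big(\frac1B\sum_i\gamma(a_i)\Big).$$

The new maze is

$$g(x,y)=\frac{G(\sqrt Bx,\sqrt By)}{\lambda B},\qquad e(x,y)=E(\sqrt By).\tag{5}$$

Informally, $w_i$ activates child $i$ after all earlier keys have been found. Reaching the exit of that child creates a slope along key $i$.

Let $\Omega_0=\mathbb R^0$ and $\Omega_j=B^{-1/2}\big(\Omega_{j-1}\times\{\|y\|\le2R\}\big)$. To *erase* a leaf $\ell$ is to change its indicator from $1$ to $0$. Its *hint* $h_\ell$ is the original objective minus the objective after erasure. Erasure changes no indicator at a positive level.

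**Lemma 3** (Maze properties). *Suppose that $\kappa$ exceeds an absolute constant, that $2^{-\kappa/2}\le\nu_q$, and that all $B$ singular values of each key matrix lie in $[\frac12,2]$. Then a maze of level $j\le q$ satisfies:*

(a) *$|g|,\|\nabla g\|,\|\nabla^2g\|\le1$, and $\|\nabla e\|,\|\nabla^2e\|\le C$.*

(b) *$\|\nabla g\|\ge\nu_j$ at every point of $2\Omega_j$ where $e<1$.*

(c) *If $j\ge1$, then $\sum_\ell h_\ell^2\le B^{-2j}$ and $\sum_\ell\|\nabla h_\ell\|^2\le B^{-j}$ everywhere.*

*Proof of Lemma 3.* The weights $w_i$ are nonnegative and sum to at most one. We first show that, along any line with $\|\dot a\|\le1$,

$$\sum_i|\dot w_i|\le C,\qquad\sum_i|\ddot w_i|\le C.\tag{6}$$

Put $\theta_l=\theta(a_l)$ and $\Psi=\bigotimes_{l=1}^B(\cos\theta_l,\sin\theta_l)$. Then $w_i$ is the sum of squares of those coordinates of $\Psi$ whose first cosine factor is in position $i$. These sets of coordinates are disjoint, so

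$$\sum_i|\dot w_i|\le2\|\dot\Psi\|,\qquad\sum_i|\ddot w_i|\le2\|\dot\Psi\|^2+2\|\ddot\Psi\|.$$

The vectors $\Psi$, $\partial_{\theta_l}\Psi$ and $\partial_{\theta_l}\partial_{\theta_{l'}}\Psi$ for $l<l'$ are orthonormal, and $\partial_{\theta_l}^2\Psi=-\Psi$. Hence $\|\dot\Psi\|=\|\dot\theta\|\le C$ and $\|\ddot\Psi\|\le\|\ddot\theta\|+\sqrt3\|\dot\theta\|^2\le C$. This proves (6).

We now use induction on $j$. Level $0$ is trivial.

*Part (a).* The feature map has first derivative at most $C$ and second derivative at most $C/\sqrt B$. Therefore $\|\nabla E\|\le C/\sqrt B$ and $\|\nabla^2E\|\le C/B$. This bounds the derivatives of $e$ by a constant independent of $j$.

By induction, $|t_i|\le C_0$, $\|\nabla t_i\|\le C\kappa$ and $\|\nabla^2t_i\|\le C\kappa^2$. With (6), this gives

$$|\mathcal G|\le CB,\qquad\|\nabla\mathcal G\|\le C(\kappa+\sqrt B),\qquad\|\nabla^2\mathcal G\|\le C\kappa^2.$$

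The chain rule gives the same bounds for $G$. Since $\lambda=\kappa^3$, the scaling (5) proves (a).

*Part (b).* Let $x\in2\Omega_{j-1}$, $\|y\|\le4R$ and $E(y)<1$. We claim that $\|\nabla\mathcal G(x,a)\|\ge\nu_{j-1}/(C\kappa)$.

Suppose first that some $|a_l|\in[2,3]$. With the $t_i$ fixed, $\sum_iw_it_i$ is affine in $\gamma(a_l)\in[0,1]$ and bounded in absolute value by $C_0$. Its slope is therefore at most $2C_0$ in absolute value. Since $\varphi'\ge0$,

$$\partial_{a_l}\mathcal G\le2C_0\|\gamma'\|_\infty-C_1=-1.$$

Otherwise, since $E<1$, there is a first index $i$ with $|a_i|<2$. Locally $w_i=1$ and all other weights vanish. Hence

$$\partial_{a_i}\mathcal G\le-e_i^\kappa,\qquad\nabla_x\mathcal G=\nabla g_i-\kappa e_i^{\kappa-1}\varphi(a_i)\nabla e_i.$$

If $e_i(x)=1$, the claim follows. If $e_i(x)<1$, the induction hypothesis and the inequality $e_i^{\kappa-1}\le2e_i^\kappa+2^{1-\kappa}$ give

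$$\nu_{j-1}\le\|\nabla_x\mathcal G\|+C\kappa|\partial_{a_i}\mathcal G|+C\kappa2^{-\kappa}.$$

The last term is at most $\nu_{j-1}/2$, which proves the claim.

Next let $v=U\nabla_a\mathcal G$. Then $\|v\|\ge\|\nabla_a\mathcal G\|/2$ and $\nabla_yG=\mathrm D\rho(y)v$. For $\|y\|\le R$, the map $\mathrm D\rho(y)$ is the identity. For $R\le\|y\|\le4R$, we use that $\partial_{a_i}\mathcal G=0$ when $|a_i|\ge4$:

$$|\langle v,\rho(y)\rangle|=|\langle\nabla_a\mathcal G,a\rangle|\le4\sqrt B\,\|\nabla_a\mathcal G\|\le\tfrac12\|v\|\,\|\rho(y)\|.$$

So the component of $v$ orthogonal to $y$ has norm at least $\|v\|/2$. The map $\mathrm D\rho(y)$ preserves the radial line and multiplies this component by $\|\rho(y)\|/\|y\|\ge1/4$. In both cases $\|\nabla G\|\ge\|\nabla\mathcal G\|/16$. The scaling (5) gives

$$\|\nabla g\|\ge\frac{\nu_{j-1}}{C\kappa\lambda\sqrt B}\ge\nu_j.$$

*Part (c).* We show that every signed sum $\sum_\ell\pm h_\ell$ has absolute value at most $B^{-j}$ and gradient norm at most $B^{-j/2}$. Before the scaling (5), this sum has the form $\sum_iw_i\tilde t_i$. For $j=1$ we have $\tilde t_i=\pm\varphi(a_i)$. For $j>1$, $\tilde t_i$ is a signed sum of the hints of child $i$. In both cases

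$$|\tilde t_i|\le CB^{-(j-1)},\qquad\|\nabla\tilde t_i\|\le CB^{-(j-1)/2}.$$

Now (6) and (5) give the two bounds, with an additional factor $C/\lambda\le1$. Averaging their squares over independent random signs proves (c). ∎

### A.4 The lower bound

*Proof of Theorem 1(ii).* Fix an algorithm. We take $S$ large in terms of $\alpha,L,\Delta,\sigma$. All $o(1)$ terms are uniform in the shape, rank, $W_0$ and the algorithm.

**Step 1: parameters.** Choose

$$\kappa=\lceil\log^2S\rceil,\qquad B=2\lceil\lambda^{10/\alpha}\rceil,\qquad D=B\kappa.$$

Let $q$ be the least integer with $K:=B^q\ge S^{1/2+\alpha/4}$, and put $\nu=\nu_q$. Since $B$ is polylogarithmic in $S$,

$$K\le S^{1/2+\alpha/2},\qquad2^q\le\lambda^q\le S^{\alpha/10},\qquad S^{-1/2-0.9\alpha}\le\nu^2\le1/K.\tag{7}$$

In particular $2^{-\kappa/2}\le\nu$. Also $J:=qD\le(\log S)^A\le k-r$ for a suitable $A$.

Draw all key entries of a level-$q$ maze $(g,e)$ independently and uniformly. Call the collection $\mathcal U$ of keys *good* if it satisfies the hypothesis of Lemma 3. By [18, Theorem 4.6.1], the singular values of one key matrix lie within $C(\sqrt B+t)/\sqrt D$ of $1$ with probability at least $1-2e^{-t^2}$. There are at most $K$ such matrices. Taking $t=c\sqrt D$ shows that $\mathcal U$ is good with probability $1-o(1)$.

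The functions below are defined for every $\mathcal U$. The estimates in Steps 2–4 assume that $\mathcal U$ is good.

**Step 2: confinement.** The set $\Omega_q$ is a product of centered balls with radii $32B^{-i/2}$, $0\le i<q$. It contains the centered ball of radius $\nu$ and lies in that of radius $50$.

Let $\mathrm{out}(z)=z-\mathrm{proj}_{\Omega_q}z$. In each block of $D$ coordinates, $g$ is radially constant outside the corresponding ball. Therefore $\langle\nabla g(z),\mathrm{out}(z)\rangle=0$. Define

$$\bar g(z)=g(z)+\int_0^{\|\mathrm{out}(z)\|}\min\{t,\nu\}\,dt.$$

The gradient of the added term is $\mathrm{out}(z)$ clipped to norm $\nu$. It is $1$-Lipschitz, is orthogonal to $\nabla g$, and has norm $\nu$ outside $2\Omega_q$. With Lemma 3(b), we obtain

$$\|\nabla\bar g(z)\|\ge\nu\ \text{ if }e(z)<1,\qquad\langle\nabla\bar g(z),\mathrm{out}(z)\rangle\ge0,\qquad\|\mathrm{out}(z)-z\|\le50.\tag{8}$$

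**Step 3: the objective.** Apply Lemma 2 with $\Gamma=1/\nu$. For $\|z\|\le\Gamma$ we have $|\bar g|\le2$ and $\|\nabla\bar g\|\le2$.

Fix a smooth convex $\chi_1$ that vanishes on $[0,\frac14]$ and has slope $1+2\|\chi_0'\|_\infty$ on $[\frac12,\infty)$. With $Y=W-W^\circ$, put

$$\bar f(W)=\chi_1(\|Y\|/\Gamma)+\bar g^\uparrow(W).$$

Then $\nabla\bar f$ is $C$-Lipschitz, $\bar f\ge-2$, and $\bar f(W_0)\le Cp$. So $f_{\mathcal U}=c_0\bar f/p$ satisfies Assumption 1 for some $c_0=c_0(L,\Delta)>0$.

Call $W$ an *exit* if $\|Y\|\le\Gamma$ and $e(z(W))=1$. We claim that

$$\|\nabla\bar f(W)\|\ge\nu/6\quad\text{unless $W$ is an exit.}\tag{9}$$

This is clear for $\|Y\|\ge\Gamma$. For $\|Y\|<\Gamma$, write

$$\nabla\bar f=b\,\frac{Y}{\|Y\|}+\chi_0\,(\mathrm Dz)^*\nabla\bar g,\qquad b=\nu(\chi_1'+\chi_0'\bar g)\ge0.$$

The first term is absent for $\|Y\|\le\Gamma/4$, and $b\ge\nu$ for $\|Y\|\ge\Gamma/2$.

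If $b\le\nu/2$, then $\chi_0=1$. Since $(\mathrm Dz)^*$ is an isometry, (8) gives $\|\nabla\bar f\|\ge\nu/2$.

If $b>\nu/2$, then $\|Y\|\ge\Gamma/4$. Consider the direction

$$X=Y+(\mathrm Dz)^*\big(\mathrm{out}(z)-\mathrm Dz\,Y\big),$$

which satisfies $\mathrm Dz\,X=\mathrm{out}(z)$. Taylor's theorem and Lemma 2(a) give $\|z-\mathrm Dz\,Y\|\le\|Y\|/8$. Since $\Gamma$ is large,

$$\|X-Y\|\le50+\|Y\|/8\le\|Y\|/2.$$

By (8), $\langle\nabla\bar f,X\rangle\ge b\|Y\|/2$, while $\|X\|\le3\|Y\|/2$. This proves (9).

**Step 4: erasing a typical leaf is undetectable.** Let $f_{\mathcal U,\ell}=f_{\mathcal U}-c_0h_\ell^\uparrow/p$. Write $\mathbb P_{\mathcal U}$ and $\mathbb P_{\mathcal U,\ell}$ for the laws of the runs on these two functions. Combining (3), (4), Lemma 3(c) and $\Gamma^2\ge K$ gives

$$\sum_\ell\mathrm{KL}(\mathbb P_{\mathcal U}\,\|\,\mathbb P_{\mathcal U,\ell})\le C\Big(\frac HK+\frac N{K^3}+\frac{N\vartheta^2}{K^2}\Big)\le\frac{CS}{K}.$$

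The last step uses $H\le S$, $N\le S^2$, $\vartheta^2\le S^{-1/2}$ and $K\ge\sqrt S$.

For a leaf $\ell$, let $i_j$ be the index of the child of its level-$j$ ancestor that contains it. Call $\ell$ *early* if $i_j\le B/2$ for all $j$. There are $K2^{-q}$ early leaves. By (7), their average divergence is at most $C2^qS/K^2=o(1)$. By Pinsker's and Jensen's inequalities, their average total variation distance is also $o(1)$.

**Step 5: erasing an early leaf blocks the exits.** Fix an early leaf $\ell$ and erase it. At its level-$j$ ancestor, call the keys with index $i\ge i_j$ *hidden*. Call a point $z$ *uninformed* if the feature of every hidden key lies in $(-1,1)$. The uninformed points form an open set.

At such a point, each ancestor has $\gamma(a_i)=\Phi(a_i)=0$ for $i\ge i_j$. Thus $w_i=0$ for $i>i_j$. Since $i_j\le B/2$, the ancestor's exit indicator is zero.

The only remaining occurrence of that ancestor's hidden features is in $e_{i_j}^\kappa\varphi(a_{i_j})$. This term vanishes, because child $i_j$ is either the erased leaf or another ancestor. By induction on $j$, the erased objective is unchanged on the uninformed set when all hidden keys are replaced by zero.

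Run the algorithm on $f_{\mathcal U,\ell}$ with the hidden keys replaced by zero. Its queries and output are independent of the true hidden keys. Consider those points of the run that lie in the ball $\|Y\|\le\Gamma$. At each of them, a true hidden feature is the inner product of its key with an independent vector of norm at most $2R$. By Hoeffding's inequality, it has absolute value at least $1$ with probability at most

$$2e^{-D/(8R^2)}=2e^{-\kappa/2048}.$$

A union bound over $H+N+1$ points and at most $qB$ hidden keys shows that all these points are uninformed with probability $1-o(1)$. On this event, the run coincides with the run on $f_{\mathcal U,\ell}$ that uses the same noise and random seed, and its output is not an exit. Hence

$$\mathbb E_{\mathcal U}\,\mathbb P_{\mathcal U,\ell}(\widehat W\text{ is an exit})=o(1).$$

**Step 6: conclusion.** Erasure does not change the set of exits. Averaging over early leaves and combining Steps 4 and 5 gives

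$$\mathbb E_{\mathcal U}\big[\mathbf 1_{\{\mathcal U\text{ good}\}}\,\mathbb P_{\mathcal U}(\widehat W\text{ is an exit})\big]=o(1).$$

So for some good $\mathcal U$, the output is an exit with probability at most $1/2$. By (9) and (7),

$$\mathbb E\|\nabla f_{\mathcal U}(\widehat W)\|^2\ge\frac{c_0^2\nu^2}{72p^2}\ge p^{-2}S^{-1/2-\alpha}.\qquad∎$$

## Appendix B. Proof of Theorem 2

From here on, constants may depend on all parameters except $H$ and $N$. The next two lemmas also apply to the queries of Theorem 3.

**Lemma 4** (Descent with estimated gradients). *Let $f$ be $\mu$-strongly convex and $\beta>0$. Suppose that, at every point of the ball $\|W-W_0\|^2\le2\Delta/\mu$ and for every integer $M\ge1$, the gradient can be estimated with $\mathcal O(M)$ queries and mean squared error $\mathcal O(M^{-\beta})$. Then $Q$ queries achieve risk $\mathcal O(Q^{-\beta})$.*

*Proof of Lemma 4.* The ball contains the minimizer. Run gradient descent with step $1/L$, projected onto the ball. At step $t$, use $M=\lceil a^{-2t/\beta}\rceil$, where $a=1-\mu/(2L)$. The root mean squared distance $d_t$ to the minimizer satisfies

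$$d_{t+1}\le(1-\mu/L)\,d_t+\mathcal O(a^t).$$

Thus $d_t=\mathcal O(a^t)$, and the risk is at most $L^2d_t^2$. The first $t$ steps use $\mathcal O(a^{-2t/\beta})$ queries. Take the largest affordable $t$. ∎

**Lemma 5** (Two-point bound). *Suppose $L\|W^\circ-W_0\|^2\le\Delta$. Let $\psi$ satisfy $|\psi|\le\Delta/4$, $\mathrm{Lip}(\nabla\psi)\le(L-\mu)/2$ and*

$$H\sup\|\nabla\psi\|^2+N\sup\|\Pi\nabla\psi\|^2\le\frac{\sigma^2}{4p},\tag{10}$$

*where the second supremum is over degraded queries and their projections $\Pi$. Then $\mathcal R_\mu\ge\|\nabla\psi(W^\circ)\|^2/36$.*

*Proof of Lemma 5.* The functions

$$f_\pm(W)=\tfrac{L+\mu}{4}\|W-W^\circ\|^2\pm\psi(W)$$

are $\mu$-strongly convex and satisfy Assumption 1. By (4), (10) and Pinsker's inequality, their runs have total variation distance at most $1/2$.

Let $a=\|\nabla\psi(W^\circ)\|/3$. Suppose both $\|\nabla f_\pm(W)\|<a$. Adding the two gradients gives $\|W-W^\circ\|<2a/L$. Smoothness then gives $3a=\|\nabla f_+(W^\circ)\|<3a$, a contradiction. So for one of the signs, $\|\nabla f_\pm(\widehat W)\|\ge a$ with probability at least $1/4$. ∎

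*Proof of Theorem 2.* Lemma 4 applies to healthy queries with $\beta=1$, by averaging. It applies to degraded queries with $\beta=1/2$, by Lemma 1. The better of the two algorithms has risk $\mathcal O(1/S)$.

For the lower bound, use Lemma 2 with $J=1$ and $\Gamma=\sqrt{\Delta/L}/(16p)$. Let $\epsilon=S^{-1/2}$, and take

$$\psi=h^\uparrow,\qquad h(z)=b\epsilon^2\sin(z/\epsilon).$$

Then $|\psi|\le b$, $\mathrm{Lip}(\nabla\psi)=\mathcal O(b)$ and $\|\nabla\psi(W^\circ)\|=b\epsilon$. By (3) and $\vartheta\le\epsilon$, the left side of (10) is

$$\mathcal O\big(b^2(H\epsilon^2+N\epsilon^4)\big)=\mathcal O(b^2).$$

For a small constant $b>0$, Lemma 5 gives $\mathcal R_\mu\ge b^2/(36S)$. ∎

## Appendix C. Proof of Theorem 3

*Proof of Theorem 3(i).* Choose a unit matrix $Z$ with $\Pi_{W_0}Z=0$. Projections are bounded and $\Pi_W$ is Lipschitz near $W_0$, so $\|\Pi_WZ\|\le C\|W-W_0\|$ everywhere. Put $\epsilon=(H+N^{2/3})^{-1/2}$, $W^\circ=W_0$, and

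$$\psi(W)=b\epsilon^2\sin\!\Big(\frac{\langle Z,W-W_0\rangle}{\epsilon}\Big)\,\chi_0\!\Big(\frac{\|W-W_0\|}{\sqrt\epsilon}\Big).$$

Then $|\psi|\le b$ and $\|\nabla\psi(W_0)\|=b\epsilon$. The product rule gives

$$\|\nabla^2\psi\|=\mathcal O(b),\qquad\|\nabla\psi\|=\mathcal O(b\epsilon),\qquad\|\Pi_W\nabla\psi(W)\|=\mathcal O(b\epsilon^{3/2}).$$

The left side of (10) is $\mathcal O(b^2(H\epsilon^2+N\epsilon^3))=\mathcal O(b^2)$. Apply Lemma 5 with a small constant $b$. ∎

For part (ii), take a full SVD of $W_0$ and put $E_{ab}=u_av_b^\top$ for $a\le m$, $b\le d$. Consider the vector fields

$$X_{ai}(W)=E_{ai}P(W)\qquad(a\le m,\ i\le r),$$

together with the constant field $X_0$ whose only nonzero entry is a $1$ in position $(1,1)$. A degraded query reveals exactly the inner products of the stochastic gradient with these fields. Write $[X,Y]=\mathrm DY[X]-\mathrm DX[Y]$.

**Lemma 6** (First brackets span). *Let $m\ge d>r\ge2$. For almost every $W_0$, these fields and their pairwise brackets span $\mathbb R^{m\times d}$ at $W_0$.*

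*Proof of Lemma 6.* Almost every $W_0$ has distinct positive singular values, and then $P$ is smooth near $W_0$. Let $\mathcal I=\{r+1,\dots,d\}$. Differentiating the spectral projector of $W^\top W$ gives

$$v_i^\top\mathrm DP[Z]\,v_j=\frac{s_i\,u_i^\top Zv_j+s_j\,u_j^\top Zv_i}{s_i^2-s_j^2}\qquad(i\le r,\ j\in\mathcal I).\tag{11}$$

The corresponding entries with $i,j\le r$ vanish.

The fields themselves give every $E_{ai}$ with $i\le r$. For $a\in\mathcal I$, put $c_{ia}=s_a/(s_i^2-s_a^2)\ne0$. By (11), at $W_0$,

$$[X_{ai},X_{bi}]=\begin{cases}c_{ia}E_{ba},&b\notin\mathcal I,\\ c_{ia}E_{ba}-c_{ib}E_{ab},&b\in\mathcal I.\end{cases}$$

For distinct $a,b\in\mathcal I$, the determinant $c_{1a}c_{2b}-c_{2a}c_{1b}$ is a nonzero multiple of $(s_1^2-s_2^2)(s_b^2-s_a^2)$. So the choices $i=1,2$ give both $E_{ab}$ and $E_{ba}$.

Only the matrices $E_{aa}$ with $a\in\mathcal I$ remain. Modulo the directions already obtained,

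$$[X_0,X_{a1}]=\big(v_1^\top\mathrm DP[X_0]\,v_a\big)E_{aa}.$$

By (11), the numerator of this coefficient is $s_1(u_1)_1(v_a)_1+s_a(u_a)_1(v_1)_1$. For a Gaussian $W_0$, the left frame, right frame and singular values can be taken independent, with both frames uniformly distributed. The numerator is therefore nonzero almost surely. ∎

We use the following case of the ball–box theorem [15]. Suppose finitely many smooth vector fields $X_l$ and their pairwise brackets span the space at $W_0$. Then $W_0$ has a neighborhood in which any two points $W,W'$ are joined by an absolutely continuous curve $x(t)$, $0\le t\le1$, satisfying

$$\dot x=\sum_lc_l(t)X_l(x),\qquad|c_l(t)|\le C\|W-W'\|^{1/2}.$$

These curves stay in a fixed compact set on which the fields are smooth.

*Proof of Theorem 3(ii).* For almost every $W_0$, the fields span a smoothly varying subspace of dimension $mr+1<md$ near $W_0$. Part (i) gives the lower bound.

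For the upper bound, apply the ball–box theorem using Lemma 6. Take $\Delta$ so small that the ball in Lemma 4 lies in the interior of the resulting neighborhood. Join a point $W$ of that ball to its coordinate shift $W'$ by a small $\epsilon$.

Draw $t$ uniformly from $[0,1]$ and make a degraded query at $x(t)$. The answer determines

$$\langle\nabla F(x(t);\xi),\dot x(t)\rangle,$$

whose mean is $f(W')-f(W)$. Its second moment is $\mathcal O(\epsilon)$, because $\|\dot x\|^2=\mathcal O(\epsilon)$ and Assumptions 1–2 bound $\mathbb E\|\nabla F\|^2$ uniformly on compact sets.

Average $M$ independent copies and divide by $\epsilon$. This estimates the partial derivative with mean squared error

$$\mathcal O\big(\epsilon^2+1/(\epsilon M)\big).$$

Taking $\epsilon=cM^{-1/3}$, with $c$ small, gives $\mathcal O(M^{-2/3})$. Repeat for every coordinate and apply Lemma 4 to obtain risk $\mathcal O(N^{-2/3})$. Healthy queries give $\mathcal O(1/H)$, and the better of the two algorithms attains the stated bound. ∎
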